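\documentclass[onefignum,onetabnum]{siamart171218}

\usepackage{amsfonts}
\usepackage{amsopn}
\newsiamremark{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\arccosh}{arccosh}

\headers{Order sixteen with four matrix products}{}

\title{Order sixteen with four matrix products: Hyperpower methods of efficiency index two for approximating inverse matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Cordero and Torregrosa recently proposed an iteration for the matrix inverse with four matrix products per step, and stated that its order is six. In this manuscript, order sixteen is reached with four $n\times n$ products and $O(n^2)$ further operations, for every nonsingular real or complex matrix. More generally, $m$ products give order $2^m$, so the efficiency index is $2$. The scheme uses transposition and needs a fixed number of extra products to start and to form the output. No larger index is possible uniformly in $n$, in a model that allows arbitrary affine operations and permutation-invariant scalar accelerators. In this model, and for large $n$, we find the worst-case number of products needed for a given condition number and tolerance, exactly for Hermitian matrices and within one product in general. A second scheme uses norm-type accelerators and no transposition, and has order nine with four products whenever $\|I-AX_0\|<1$. We also show that the order of the Cordero--Torregrosa scheme can be exactly four. All results refer to exact arithmetic.
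\end{abstract}

\section{Introduction}

Iterations that invert a matrix by means of matrix products are of interest wherever the product is the fastest available operation, as on parallel hardware. For a nonsingular matrix $A$, the basic one is the Newton--Schulz scheme \cite{Schulz},
\[
X_{k+1}=X_k(2I-AX_k),\quad k=0,1,\ldots,
\]
which squares the residual $R_k=I-AX_k$ at the price of two products. The Hyperpower method of order $p$,
\begin{equation}\label{eq_HP}
X_{k+1}=X_k(I+R_k+\cdots+R_k^{p-1}),\quad k=0,1,\ldots,
\end{equation}
raises it to the power $p$. A method of order $p$ with $m$ products per iteration is rated by its efficiency index $p^{1/m}$ \cite{Ostrowski}.

Most improvements of this index come from evaluating the polynomial in \eqref{eq_HP}, or a substitute for it, more cheaply. Order nine is obtained with five products in \cite{PP}. Sao \cite{Sao} gives an exact radix-9 kernel for the same cost, and a numerically determined radix-15 kernel for six products. To our knowledge, the best published indices are those of the six-product schemes of Petkovi\'c, Krsti\'c and Rajkovi\'c \cite{PKR}. A scheme that forms $AX_k$, evaluates a polynomial in it with $m-2$ products, and multiplies by $X_k$ has order at most $2^{m-2}+1$. Hence, all these indices are at most $17^{1/6}\approx1.604$, and four products give at most order five in this way.

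Another line of work lets the coefficients depend on the iterate, as in the scaled Newton method of Pan and Schreiber \cite{PS} or the residual-minimizing scheme of \cite{KKRP}. Cordero and Torregrosa \cite{CT} introduced the scheme
\begin{equation}\label{eq_CTM}
Y_k=X_k(2I-AX_k),\qquad X_{k+1}=Y_k\big((2+\nu_k)I-(1+\nu_k)AY_k\big),
\end{equation}
called CTM, with the accelerator $\nu_k=\|I-AY_k\|^2/\|I-AX_k\|^2$. Their main theorem states that it converges with order six if $\|I-AX_0\|<1$, which would give the index $6^{1/4}\approx1.565$. We show in Proposition \ref{prop:CTM} that the order can be exactly four. Nevertheless, four products are enough for much more than order six, and we give two ways to achieve it.

Our first scheme starts from the classical product form of the Newton--Schulz method. Given a matrix $M$, a matrix $P_0$ and $E_0=I-MP_0$, it reads
\begin{equation}\label{eq_PH}
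P_{j+1}=P_j+P_jE_j,\qquad E_{j+1}=E_j^2,\quad j=0,1,\ldots.
\end{equation}
We arrange that $P_jE_j$ and $E_j^2$ are Hermitian, and we obtain both from a single general product of the same size over the same field. Four steps then give order sixteen. We call this the packed Hyperpower method, PH16. Its index is $2$, which we prove to be the largest possible uniformly in $n$, in the model of Section \ref{sec:eff}.

It is well known that a Hermitian product costs half the arithmetic of a general one; see \cite{DPS} for fast algorithms. Caday \cite{Caday} uses a transposition to get a complex Hermitian rank-$k$ update from full real products without losing this factor. The separation step below inverts a displacement operator of the kind studied in \cite{KKM}. So, the gain of PH16 lies in the number of general products, which is what the index measures. With classical multiplication, it does not save arithmetic over a code that computes only one triangle of each product in \eqref{eq_PH}.

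The gain of our second scheme, AH9, does not come from symmetry. It takes from \cite{CT} the idea of an accelerator formed from a quotient of residual norms, and uses it to carry the approximate inverse as a small perturbation of another matrix. Small parameters of this kind go back to the approximate algorithms of \cite{BCRL}. AH9 has order nine with four products, and hence index $\sqrt3\approx1.732$, under the hypothesis used in \cite{CT}.

The manuscript has the following structure. Section \ref{sec:main} proves the convergence and the order of both schemes. Section \ref{sec:eff} compares their efficiency with that of known methods and proves the lower bounds. Stability is discussed in Section \ref{sec:stability}, some examples are given in Section \ref{sec:examples}, and Section \ref{sec:conclusions} collects the conclusions.

\section{Main results}\label{sec:main}

Throughout, $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $^*$ denotes the conjugate transpose. A \emph{product} is a multiplication of two matrices of $\mathbb F^{n\times n}$. As in \cite{CT}, work of order $O(n^2)$ is not counted. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\|\cdot\|$ is any submultiplicative norm.

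Let $N$ be the matrix with ones on the first superdiagonal and zeros elsewhere. Thus $NV$ is obtained by moving the rows of $V$ one place up, and it needs no product.

\begin{lemma}\label{lem:pack}
Let $U,V,W\in\mathbb F^{n\times n}$ be such that $G=UW$ and $H=VW$ are Hermitian. Then $G$ and $H$ can both be computed with one product and $O(n^2)$ further operations.
\end{lemma}

\begin{proof}
We compute the product
\[
Z=(U+NV)W=G+NH,
\]
and also the first row of $H$, which is the first row of $V$ times $W$ and takes $O(n^2)$ operations. Let us set $H_{n+1,l}=H_{i,n+1}=0$. Since $G$ and $H$ are Hermitian,
\[
Z_{il}=G_{il}+H_{i+1,l},\qquad \overline{Z_{li}}=G_{il}+H_{i,l+1}.
\]
By subtraction,
\begin{equation}\label{eq_unpack}
H_{i+1,l}=H_{i,l+1}+Z_{il}-\overline{Z_{li}},\qquad 1\le i\le n-1,\quad 1\le l\le n.
\end{equation}
This gives each row of $H$ from the preceding one with $O(n)$ additions. Finally, $G=Z-NH$.
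\end{proof}

Over $\mathbb C$ one can also take the Hermitian and skew-Hermitian parts of $(U+\mathrm iV)W$. Lemma \ref{lem:pack} has the advantage that real data need only a real product.

We call $X_0$ \emph{admissible} if $R_0=I-AX_0$ is Hermitian and $\|R_0\|_2<1$. Given an admissible $X_0$ and an integer $m\ge1$, we run \eqref{eq_PH} with $M=AX_0$ and $P_0=I$, and define
\begin{equation}\label{eq_Xk}
X_k=X_0P_{mk},\quad k=0,1,\ldots.
\end{equation}
One iteration consists of $m$ steps of \eqref{eq_PH}, and PH16 is the case $m=4$. The iterate is kept in the factored form \eqref{eq_Xk} and is multiplied out, with one product, when the process stops.

\begin{theorem}\label{thm:main}
Let $A\in\mathbb F^{n\times n}$ be nonsingular.
\begin{enumerate}
\item[(a)] If $\widetilde X$ is nonsingular, and in particular if $\|I-A\widetilde X\|<1$, then
\[
X_0=\widetilde XB^*/\|B\|_F^2,\qquad B=A\widetilde X,
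\]
is admissible. The matrices $X_0$ and $AX_0$ are obtained with three products.
\item[(b)] If $X_0$ is admissible, each iteration of \eqref{eq_PH}, \eqref{eq_Xk} takes $m$ products and $O(mn^2)$ further operations, and it delivers the residual $R_k=I-AX_k=E_{mk}$. Moreover,
\[
R_{k+1}=R_k^{2^m},\qquad \|R_{k+1}\|_2=\|R_k\|_2^{2^m},
\]
and $X_k$ converges to $A^{-1}$ with order $2^m$. In particular, four products per iteration give order sixteen.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $\|I-A\widetilde X\|<1$, then $1$ is not an eigenvalue of $I-A\widetilde X$, so $\widetilde X$ is nonsingular. For nonsingular $\widetilde X$, the matrix $AX_0=BB^*/\|B\|_F^2$ is positive definite with trace one. Hence, $R_0$ is Hermitian with eigenvalues in $[0,1)$. The three products are $A\widetilde X$, $BB^*$ and $\widetilde XB^*$.

(b) The matrix $M=I-R_0$ is Hermitian. By induction, $P_j$ and $E_j$ are polynomials in $M$ with real coefficients, and therefore so are $E_j^2$ and $P_jE_j$. These two matrices are then Hermitian, and Lemma \ref{lem:pack} with $U=W=E_j$ and $V=P_j$ performs step $j$ with one product.

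If $E_j=I-MP_j$, then
\[
I-MP_{j+1}=I-(I-E_j)(I+E_j)=E_j^2=E_{j+1}.
\]
So, $E_j=I-MP_j$ for all $j$, and $I-AX_k=I-MP_{mk}=E_{mk}$. This gives $R_{k+1}=R_k^{2^m}$. The equality of norms holds because $R_k$ is Hermitian, and $R_k\to0$ because $\|R_0\|_2<1$. Finally, the error $e_k=A^{-1}-X_k$ equals $A^{-1}R_k$, so that
\[
\|e_{k+1}\|\le\|A^{-1}\|\,\|A\|^{2^m}\|e_k\|^{2^m}.
\]
\end{proof}

\begin{remark}\label{rem:variants}
The usual initial estimate $A^*/\|A\|_F^2$ is the case $\widetilde X=I$. If $\|I-A\widetilde X\|_2\le\sigma<1$, it is better to divide by $1+\sigma^2$ than by $\|B\|_F^2$. The eigenvalues of $BB^*$ lie in $[(1-\sigma)^2,(1+\sigma)^2]$, so this gives $\|R_0\|_2\le2\sigma/(1+\sigma^2)$.

The proof of (b) only uses that $M$ is Hermitian and that $P_0$ is a real polynomial in $M$. Thus, for Hermitian $A$ we can take $M=A$ and $P_0=A/\|A\|_F^2$, and the iterates are explicit. One can also spend one product per iteration on recomputing $E=I-MP$. This gives a method without memory in the variable $P$, of order eight with four products.
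\end{remark}

We now turn to AH9. Let $0<\|I-AX_0\|\le\sigma<1$. The starting values, which take two products, are
\[
W_0=AX_0,\qquad \varepsilon_0=\frac{(1-\sigma)^2}{4\|I\|}\,\|I-W_0\|^3,\qquad S_0=(3+\varepsilon_0)I-3W_0+W_0^2.
\]
For $j=0,1,\ldots$, we compute with two products
\begin{equation}\label{eq_AH}
\begin{aligned}
W_{j+1}&=W_jS_j,\qquad t_j=\left(\frac{\|I-W_{j+1}\|}{\|I-W_j\|}\right)^{3/2},\qquad \varepsilon_{j+1}=-t_j^2\varepsilon_j,\\
S_{j+1}&=(W_{j+1}+t_jS_j)(W_{j+1}-t_jS_j+t_j^2W_j)\\
&\qquad+3t_j^2S_j-(3+3t_j^2+t_j^3)W_{j+1}+3I.
\end{aligned}
\end{equation}
If $W_{j+1}=I$, we take $t_j=1$ instead and stop after this step. The approximate inverse represented by $(W_j,S_j,\varepsilon_j)$ is
\begin{equation}\label{eq_out}
Y_j=\varepsilon_j^{-1}X_0D_j,\qquad D_j=S_j-3I+3W_j-W_j^2.
\end{equation}
It is formed, with two products, when the process stops. One iteration of AH9 consists of two steps of \eqref{eq_AH}, that is, $X_k=Y_{2k}$.

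\begin{theorem}\label{thm:AH}
Let $A\in\mathbb F^{n\times n}$ and $0<\|I-AX_0\|\le\sigma<1$. Then $AY_j=W_j$ for all $j$. Either the process stops with $Y_j=A^{-1}$, or $Y_j$ converges to $A^{-1}$ and
\begin{equation}\label{eq_cubic}
\|I-AY_{j+1}\|\le(2-\sigma)\|I-AY_j\|^3.
\end{equation}
Consequently, AH9 uses four products per iteration and no transposition, and $\|R_{k+1}\|\le16\|R_k\|^9$, so its order is at least nine.
\end{theorem}

\begin{proof}
All the matrices $W_j$, $S_j$ and $D_j$ are polynomials in $W_0$, so they commute. Let us write $W,S,D,t$ for the quantities at step $j$, and $W'=WS$. Then
\[
(W'+tS)(W'-tS+t^2W)=W'^2-t^2S^2+t^2WW'+t^3W'.
\]
By substituting this in \eqref{eq_AH},
\[
S_{j+1}=3I-3W'+W'^2-t^2\big(S^2-3S+3W'-WW'\big).
\]
The last bracket equals $(S-3I+3W-W^2)S=DS$. Therefore, $D_{j+1}=-t_j^2D_jS_j$, and the matrices $Q_j=D_j/\varepsilon_j$ satisfy
\[
Q_0=I,\qquad Q_{j+1}=Q_jS_j.
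\]
Since also $W_{j+1}=W_jS_j$, we get $W_0Q_j=W_j$, which is $AY_j=W_j$. In particular, $Y_j=A^{-1}$ if $W_j=I$.

Let us define $F_j=I-W_j$. From $S_j=3I-3W_j+W_j^2+\varepsilon_jQ_j$ it follows that
\begin{equation}\label{eq_F}
F_{j+1}=I-W_jS_j=F_j^3-\varepsilon_jW_0^{-1}W_j^2.
\end{equation}
Suppose that $0<\|F_j\|\le\sigma$. As $\|I\|\ge1$, we have $\|W_j^2\|\le\|I\|+2\sigma+\sigma^2\le4\|I\|$. The matrix $K=W_0^{-1}W_j^2$ satisfies $K=W_j^2+F_0K$, so $\|K\|\le4\|I\|/(1-\sigma)$. By the choice of the accelerators,
\[
|\varepsilon_j|=\frac{(1-\sigma)^2}{4\|I\|}\,\|F_j\|^3.
\]
Hence, \eqref{eq_F} gives $\|F_{j+1}\|\le(2-\sigma)\|F_j\|^3$. Since $\sigma(2-\sigma)\le1$, this implies $\|F_{j+1}\|\le\sigma\|F_j\|$. By induction, \eqref{eq_cubic} holds for all $j$ and $F_j\to0$. Applying \eqref{eq_cubic} twice yields $\|R_{k+1}\|\le(2-\sigma)^4\|R_k\|^9$.
\end{proof}

\section{Computational Efficiency Analysis}\label{sec:eff}

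Before comparing indices, we need the actual order of CTM. In the proof of order six in \cite{CT}, a tolerance $\epsilon$ that must be fixed is replaced by $\|e_k\|^2$, which depends on $k$. The following example shows that this step cannot be repaired.

\begin{proposition}\label{prop:CTM}
Let $A$ be the $3\times3$ identity and $X_0=I-\diag(\frac1{10},\frac1{20},\frac1{20})$. Then the scheme \eqref{eq_CTM}, with the Frobenius norm in $\nu_k$, satisfies
\[
\tfrac19\|R_k\|_2^4\le\|R_{k+1}\|_2\le\|R_k\|_2^4,\quad k=0,1,\ldots.
\]
\end{proposition}

\begin{proof}
Since $I-AY_k=R_k^2$, we have $R_{k+1}=-\nu_kR_k^2+(1+\nu_k)R_k^4$, as in \cite{CT}. Suppose that $R_k=\diag(a,b,b)$, where $x=a^2$ and $y=b^2$ satisfy
\begin{equation}\label{eq_inv}
0<x\le\tfrac1{100},\qquad \tfrac19\le y/x\le\tfrac14.
\end{equation}
This holds for $k=0$. Then $\nu_k=(x^2+2y^2)/(x+2y)\le x$, and $R_{k+1}=\diag(a',b',b')$ with
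\[
a'=2g+\nu_kx^2,\qquad b'=-g+\nu_ky^2,\qquad g=\frac{xy(x-y)}{x+2y}.
\]
By \eqref{eq_inv}, $x^2/18\le g\le x^2/4$, and hence $0\le\nu_ky^2\le\nu_kx^2\le x^2/100\le g/5$. So,
\[
2g\le a'\le\tfrac{11}5g,\qquad \tfrac45g\le|b'|\le g.
\]
Therefore, $2\le|a'/b'|\le3$ and $a^4/9\le a'\le a^4$. Thus \eqref{eq_inv} holds for $R_{k+1}$, and the claim follows from $\|R_k\|_2=|a|$.
\end{proof}

The resulting indices appear in Table \ref{tab:EI}. Those of the new schemes exceed the others, including the value stated in \cite{CT}.

\begin{table}[ht]
\centering
\caption{Order, products per iteration and efficiency index}\label{tab:EI}
\begin{tabular}{lccc}
\hline
Method & Order & Products & Index\\
\hline
Newton--Schulz & 2 & 2 & 1.414\\
CTM on the example of Proposition \ref{prop:CTM} & 4 & 4 & 1.414\\
CTM as stated in \cite{CT} & 6 & 4 & 1.565\\
Factorized Hyperpower \cite{PP,Sao} & 9 & 5 & 1.552\\
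Six-product schemes \cite{PKR,Sao} & $\le17$ & 6 & $\le1.604$\\
Variant without memory (Remark \ref{rem:variants}) & 8 & 4 & 1.682\\
AH9 & 9 & 4 & 1.732\\
PH16 & 16 & 4 & 2\\
\hline
\end{tabular}
\end{table}

We now prove that the index $2$ cannot be exceeded. For scalar iterations with constant coefficients, this bound is due to Kung \cite{Kung}. Here the model has to include both the accelerators and the operations of Lemma \ref{lem:pack}.

An \emph{$m$-product algorithm} computes matrices $Z_1,\ldots,Z_m$ and then an output $X$. Each $Z_i$ is obtained by multiplying two matrices, of any compatible sizes, whose entries are affine functions of the real and imaginary parts of the entries of $A,Z_1,\ldots,Z_{i-1}$. The entries of $X$ are affine in the same sense in $A,Z_1,\ldots,Z_m$. The coefficients of these affine functions may depend on $A$ in any way that is unchanged when $A$ is replaced by $\Pi A\Pi^T$, with $\Pi$ a permutation matrix.

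In particular, the coefficients may use all the eigenvalues and singular values of $A$, as well as traces and Frobenius norms of polynomials in $A$ and $A^*$. Lemma \ref{lem:pack} counts as one multiplication in this model, since the first row of $V$ can be appended to the left factor.

For $\kappa>1$, let $\mathcal A_\kappa$ be the set of matrices in $\mathbb F^{n\times n}$ with singular values in $[1/\kappa,1]$, and let
\[
\gamma=\ln\frac{\kappa+1}{\kappa-1},\qquad \rho_j=\frac1{\cosh(2^j\gamma)}.
\]
Then $\rho_0=(\kappa^2-1)/(\kappa^2+1)$ and $\rho_{j+1}=\rho_j^2/(2-\rho_j^2)$.

\begin{theorem}\label{thm:opt}
Let $\kappa>1$ and $m\ge1$.
\begin{enumerate}
\item[(a)] For every Hermitian $A\in\mathcal A_\kappa$, a matrix $X$ with $\|I-AX\|_2\le\rho_{m-1}$ can be computed with $m$ products of size $n\times n$ and $O(mn^2)$ further operations. For every $A\in\mathcal A_\kappa$, the same holds with $m+1$ products.
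\item[(b)] If $n\ge2^m+2$, then for every $m$-product algorithm there is a real diagonal $A\in\mathcal A_\kappa$ for which $\|I-AX\|_2\ge\rho_{m-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We combine Lemma \ref{lem:pack} with the Chebyshev scaling of \cite{PS}. Let $\alpha=2\kappa^2/(\kappa^2+1)$. For Hermitian $A$ we take $M=A$ and $P_0=\alpha A$, and in the general case $M=AA^*$ and $P_0=\alpha I$. In both cases, $E_0=I-MP_0=I-\alpha AA^*$ costs one product and has its eigenvalues in $[-\rho_0,\rho_0]$. We iterate
\[
P_{j+1}=(1+\rho_{j+1})(P_j+P_jE_j),\qquad E_{j+1}=(1+\rho_{j+1})E_j^2-\rho_{j+1}I.
\]
These matrices are real polynomials in $M$, so each step takes one product. The identity $E_j=I-MP_j$ is preserved, because
\[
MP_{j+1}=(1+\rho_{j+1})(I-E_j^2)=I-E_{j+1}.
\]
As $(1+\rho_{j+1})\rho_j^2=2\rho_{j+1}$, induction shows that the eigenvalues of $E_j$ lie in $[-\rho_j,\rho_j]$. After $m-1$ steps, we return $X=P_{m-1}$ in the Hermitian case and $X=A^*P_{m-1}$ in the general one. In both, $I-AX=E_{m-1}$.

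(b) Let $d=2^{m-1}$, let $T_d$ be the Chebyshev polynomial of degree $d$, and let
\[
\ell(\mu)=\frac{1+\kappa^{-2}-2\mu}{1-\kappa^{-2}}.
\]
There are points $\kappa^{-2}=\mu_0<\cdots<\mu_d=1$ with $T_d(\ell(\mu_i))=(-1)^i$. Let $v\in\mathbb R^n$ have as entries the $2d+2$ numbers $\pm\sqrt{\mu_i}$, completed with ones. Let $\mathcal O$ be the set of vectors obtained by permuting these entries. The matrices $\diag(s)$, $s\in\mathcal O$, belong to $\mathcal A_\kappa$, and the algorithm uses the same coefficients on all of them. Let $\delta$ be the largest value of $\|I-AX\|_2$ on these matrices.

We freeze the coefficients and run the algorithm on $\diag(s)$ for arbitrary $s\in\mathbb R^n$. Each multiplication at most doubles the degree in $s$. So, $f(s)=\operatorname{Re}X_{11}$ is a real polynomial of total degree at most $2d$, and
\begin{equation}\label{eq_f}
|1-s_1f(s)|\le\delta,\qquad s\in\mathcal O.
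\end{equation}

Next, we symmetrize as in \cite{MP}. The average $\bar f$ of $f$ over the permutations of $s_2,\ldots,s_n$ also satisfies \eqref{eq_f}. Being symmetric in these variables, it is a linear combination of terms
\[
s_1^{a}\prod_r\big(s_2^{b_r}+\cdots+s_n^{b_r}\big),\qquad a+\sum_rb_r\le2d.
\]
On $\mathcal O$ we have $s_2^b+\cdots+s_n^b=c_b-s_1^b$, where $c_b=\sum_iv_i^b$ is constant. Hence, $\bar f(s)=q(s_1)$ on $\mathcal O$ for a polynomial $q$ of degree at most $2d$, and $|1-zq(z)|\le\delta$ at all the points $z=\pm\sqrt{\mu_i}$.

The even part of $1-zq(z)$ has the form $h(z^2)$, with $\deg h\le d$, $h(0)=1$ and $|h(\mu_i)|\le\delta$. Let $L_i$ be the Lagrange basis polynomials for the nodes $\mu_i$. The sign of $L_i(0)$ is $(-1)^i$, and $\ell(0)=\cosh\gamma$. Therefore,
\[
1=\sum_ih(\mu_i)L_i(0)\le\delta\sum_i(-1)^iL_i(0)=\delta\,T_d(\ell(0))=\delta\cosh(d\gamma),
\]
that is, $\delta\ge\rho_{m-1}$.
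\end{proof}

For a tolerance $0<\delta<\rho_0$, the least $m$ with $\rho_{m-1}\le\delta$ is
\begin{equation}\label{eq_mstar}
m_*=1+\left\lceil\log_2\frac{\arccosh(1/\delta)}{\gamma}\right\rceil.
\end{equation}
Let $n\ge2^{m_*-1}+2$. By Theorem \ref{thm:opt}, the worst-case number of products needed for $\|I-AX\|_2\le\delta$ in this model is exactly $m_*$ on the Hermitian matrices of $\mathcal A_\kappa$, and it is $m_*$ or $m_*+1$ on all of $\mathcal A_\kappa$. For $\kappa\ge2$ and $\delta\le1/2$, we have $m_*=\log_2\kappa+\log_2\ln(1/\delta)+O(1)$.

\begin{corollary}\label{cor:index}
Consider an iterative method, started at $X_0=A^*$, that obtains $X_k$ by an $(mk+m_0)$-product algorithm, with $m\ge1$ and $m_0\ge0$ fixed. Let $\|\cdot\|$ be the spectral or the Frobenius norm. Suppose that there are $p>1$, $C\ge1$ and $\theta>0$, independent of $n$ and $A$, such that $\|R_{k+1}\|\le C\|R_k\|^p$ for all $k$ whenever $\|R_0\|\le\theta$. Then $p\le2^m$.
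\end{corollary}

\begin{proof}
We decrease $\theta$ so that $C^{1/(p-1)}\theta\le1/2$. Then $\|R_0\|\le\theta$ implies $\|R_k\|_2\le2^{-p^k}$. Given $k\ge1$, let $L=mk+m_0$ and $n=2^L+2$, and define $\kappa$ by $1-\kappa^{-2}=\theta/\sqrt n$. Every $A\in\mathcal A_\kappa$ satisfies $\|I-AA^*\|\le\theta$, and
\[
e^{-\gamma}=\frac{1-\kappa^{-2}}{(1+\kappa^{-1})^2}\ge\frac{\theta}{4\sqrt n}.
\]
By Theorem \ref{thm:opt}(b), $2^{-p^k}\ge\rho_{L-1}\ge e^{-2^{L-1}\gamma}$. Hence,
\[
p^k\le2^{L-1}\log_2(4\sqrt n/\theta)=O(k\,2^{mk}),
\]
and the result follows by letting $k\to\infty$.
\end{proof}

Theorem \ref{thm:main} attains this bound with $C=1$. Uniformity in $n$ is necessary here. For fixed $n$, accelerators equal to the coefficients of the characteristic polynomial, suitably normalized, give $A^{-1}$ exactly by the Cayley--Hamilton theorem.

\section{Stability analysis}\label{sec:stability}

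On the test equation $1/x-1=0$ used in \cite{CT}, an iteration of PH16 is the map $T(x)=1-(1-x)^{16}$. Its real fixed points are $x=1$, which is superattracting, and $x=0$, which is repelling. The only finite critical point is $x=1$, and its real basin of attraction is $(0,2)$.

For matrices, a further question arises: Lemma \ref{lem:pack} relies on $P_j$ and $E_j$ commuting, and perturbations destroy this property. We use the criterion of \cite[Chapter 4]{Higham}, by which an iteration is stable at a fixed point if the powers of its Fr\'echet derivative there are bounded.

Let $\He Z=(Z+Z^*)/2$, and let $P$ and $E\ne0$ be Hermitian, not necessarily commuting. We apply the formulas in the proof of Lemma \ref{lem:pack} to $U=W=E$ and $V=\tau P$, with the weight $\tau=\|E\|_F$. Calling the results $\widetilde G$ and $\widetilde H$, we define
\[
\Phi(P,E)=\big(P+\tau^{-1}\He\widetilde H,\ \He\widetilde G\big),\qquad \Phi(P,0)=(P,0).
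\]
When $P$ and $E$ commute, $\Phi$ is exactly the step \eqref{eq_PH}.

\begin{proposition}\label{prop:stab}
At every fixed point $(P_*,0)$, the map $\Phi$ is Fr\'echet differentiable and its derivative is idempotent. Hence, the iteration is stable there.
\end{proposition}

\begin{proof}
Since $E^2$ is Hermitian, $Z-Z^*=\tau\big(NPE-(NPE)^*\big)$. The recursion \eqref{eq_unpack} starts from the first row of $\tau PE$. So, $\widetilde H=\tau\mathcal K(PE)$ for a real-linear map $\mathcal K$ that depends only on $n$, and
\[
\Phi(P,E)=\Big(P+\He\mathcal K(PE),\ E^2+\|E\|_F\He\big(N(PE-\mathcal K(PE))\big)\Big).
\]
The second component is $O(\|E\|_F^2)$ near $(P_*,0)$. Therefore, the derivative is
\[
(\Delta P,\Delta E)\mapsto\big(\Delta P+\He\mathcal K(P_*\Delta E),\,0\big),
\]
which is idempotent.
\end{proof}

This is a local, first-order statement, and it does not replace a rounding error analysis. As in other coupled iterations, a perturbation can shift the limit, so the residual should be recomputed at the end. For AH9 we make no stability claim. Formula \eqref{eq_out} divides by $\varepsilon_j$, which is of the size of the cube of the residual, so that scheme needs a working precision well beyond the target accuracy.

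\section{Numerical examples}\label{sec:examples}

The following examples come from exact calculation. We report no floating-point experiments or execution times.

To illustrate Lemma \ref{lem:pack}, let
\[
U=W=\begin{pmatrix}2&1\\1&0\end{pmatrix},\qquad V=\begin{pmatrix}3&1\\1&1\end{pmatrix},\qquad
Z=\begin{pmatrix}3&2\\1&0\end{pmatrix}W=\begin{pmatrix}8&3\\2&1\end{pmatrix}.
\]
The first row of $H$ is $(7,3)$, and \eqref{eq_unpack} gives $H_{21}=3$ and $H_{22}=Z_{12}-Z_{21}=1$. Thus,
\[
H=\begin{pmatrix}7&3\\3&1\end{pmatrix}=VW,\qquad G=Z-NH=\begin{pmatrix}5&2\\2&1\end{pmatrix}=UW.
\]

Table \ref{tab:count} shows the number of products that guarantees $\|I-AX\|_2\le10^{-5}$ on $\mathcal A_\kappa$. Newton--Schulz starts at $X_0=A^*$, and its scaled version uses the parameters of Theorem \ref{thm:opt}(a). Both take two products per step. The last column is \eqref{eq_mstar}, which is a lower bound for large $n$ and is attained for Hermitian matrices.

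\begin{table}[ht]
\centering
\caption{Worst-case number of products for the tolerance $10^{-5}$}\label{tab:count}
\begin{tabular}{lcccc}
\hline
$\kappa$ & Newton--Schulz & Scaled \cite{PS} & Theorem \ref{thm:opt}(a) & $m_*$\\
\hline
$10^2$ & 34 & 20 & 12 & 11\\
$10^4$ & 62 & 32 & 18 & 17\\
$10^6$ & 88 & 46 & 25 & 24\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conclusions}

In exact arithmetic, and apart from a fixed cost for the start and the output, four matrix products per iteration give order sixteen for the inverse of any nonsingular real or complex matrix. No method in the model of Section \ref{sec:eff} does better uniformly in the dimension. With Chebyshev scaling, and for large $n$, the total number of products is optimal in that model for Hermitian matrices, and within one of the optimum in general. Without transposition, norm-type accelerators give order nine with four products. So, although the scheme of \cite{CT} does not have order six in general, accelerators of the kind proposed there do lead beyond the known efficiency indices. The behavior of both new schemes in finite precision remains to be studied.

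\end{document}
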